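\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Co}{\mathcal{C}}
\newcommand{\Hi}{\mathbb{X}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asump}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rk}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Well-Posedness for Geometric HMC in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamiltonian Monte Carlo (HMC) is usually justified by volume preservation, which has no direct meaning on a function space. Beskos, Girolami, Lan, Farrell and Stuart showed that their geometric method, $\infty$-mHMC, is nevertheless well-defined on a Hilbert space and preserves the posterior. Their proof, like its later generalization, carries Radon-Nikodym derivatives through the sub-steps of the integrator and calls on the Cameron-Martin and Feldman-H\'ajek theorems. We give a simpler proof of all four parts of their theorem under the same assumptions. It rests on the observation that a whole leapfrog step maps one explicit reference measure exactly onto another, and does the same to their energies. The density recursion is then a single change of variables, and the energy identity is a telescoping sum. All the Gaussian densities we need come from one finite-dimensional entropy bound and martingale convergence. The energy identity, originally a formal difference of infinite quantities, is obtained as an almost sure limit.
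\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that an unknown function $u$ in a separable Hilbert space $(\Hi,\langle\cdot,\cdot\rangle,|\cdot|)$ is observed through a forward map $\mathcal G=(\mathcal G_k)_{k=1}^m$, with data:
\begin{equation*}
y=\mathcal G(u)+\eta\in\mathbb R^m\ ,\quad \eta\sim\No(0,\Sigma)\ .
\end{equation*}
Give $u$ the prior $\mu_0=\No(0,\Co)$, where $\Co$ is self-adjoint, positive-definite and trace-class. The posterior $\mu$ is then determined by:
\begin{equation*}
\frac{d\mu}{d\mu_0}(u)=\frac1Z\,e^{-\Phi(u)}\ ,\quad
\Phi(u)=\tfrac12\,\big|\Sigma^{-1/2}(y-\mathcal G(u))\big|^2\ .
\end{equation*}
A standard way to make a Markov chain Monte Carlo method for $\mu$ robust to mesh refinement is to define it on $\Hi$ itself \cite{cotter13}. For Hamiltonian Monte Carlo (HMC) \cite{duane87} this raises two difficulties. There is no Lebesgue measure for the integrator to preserve, and the energy in the accept/reject rule is almost surely infinite.

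The first construction of HMC on $\Hi$ \cite{beskos11} passed to the limit in Galerkin approximations of the dynamics, under Lipschitz conditions. Beskos, Kalogeropoulos and Pazos \cite{beskos13} found a more direct argument, which follows a density through the three sub-steps of each leapfrog step. Beskos, Girolami, Lan, Farrell and Stuart \cite{beskos17} adapted it to $\infty$-mHMC, where the velocity covariance depends on the position as in \cite{girolami11}. They use the Feldman-H\'ajek theorem to handle the change of covariance. Their main result \cite[Theorem 3.10]{beskos17} has four parts: a recursion for the densities, a closed formula for the acceptance ratio, its identification with a change of energy, and the invariance of $\mu$. Glatt-Holtz, Krometis and Mondaini \cite[Theorem 4.18]{glatt23} later treated general forces and velocity laws. They combine an abstract theorem on involutions with the Cameron-Martin theorem and a product formula for iterated push-forwards; see also the review \cite{glatt24}.

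We prove all four parts of the theorem of \cite{beskos17}, with three simplifications.
First, we use different reference measures before and after a leapfrog step, obtained by shifting the Gaussian velocity half a kick backwards and half a kick forwards. The step maps the first exactly onto the second. No density is computed at an intermediate sub-step, and the calculations left to the reader in \cite{beskos17} reduce to two telescoping sums.
Second, one short entropy estimate replaces the appeals to the Cameron-Martin and Feldman-H\'ajek theorems. It yields each log-density as a limit of differences of finite energies, which is the form the energy identity requires.
Third, we deduce invariance from the fact that the accepted mass is the minimum of two measures exchanged by an involution. This step does not involve the energy function.

The closest earlier argument is that of \cite{beskos13}. We take from it the use of the rotation invariance of the Gaussian law and of its energy, the latter appearing there in a formal calculation. The entropy method is H\'ajek's \cite{hajek58a,hajek58b}. The description of the Metropolis rule as a minimum of two flows is classical \cite{tierney98,billera01}, and the role of involutions is developed in \cite{tierney98,andrieu20,glatt23}. Our contribution is the choice of the two reference measures, which to our knowledge has not been used for this purpose, and the short complete proof that results.

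Section \ref{sec:review} recalls the algorithm and its assumptions. Section \ref{sec:main} proves the two ingredients and states the theorem, which is deduced from them in \ref{app:proof}. Section \ref{sec:conclusion} compares the argument with its predecessors.

\section{Geometric HMC on Hilbert Spaces}
\label{sec:review}

Let $\{\phi_j\}_{j\ge1}$ be an orthonormal basis with $\Co\phi_j=\lambda_j^2\phi_j$, $\lambda_j>0$. For $s\in\mathbb R$, let $\Hi^s$ be the space of series $\sum_j c_j\phi_j$ with $\sum_j j^{2s}c_j^2<\infty$. We write $\simeq$ for mutual absolute continuity. The algorithm is built from a position-dependent covariance $K(u)$ and the force:
\begin{equation}\label{eq:g}
g(u)=-(K(u)\Co^{-1}-\Id)\,u-K(u)D\Phi(u)\ .
\end{equation}
Both are understood to be measurable in $u$. The following are Assumptions 3.1--3.3 of \cite{beskos17}.

\begin{asump}\label{as:1}
There are $\kappa>1/2$ and $\ell\in[0,\kappa-1/2)$ such that $\lambda_j=\Theta(j^{-\kappa})$ and each $\mathcal G_k$ is Fr\'echet differentiable on $\Hi^{\ell}$, with $D\mathcal G_k(u)\in\Hi^{-\ell}$.
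\end{asump}

\begin{asump}\label{as:2}
For $\mu_0$-a.e.\ $u$, the operator $K(u)$ is self-adjoint, positive-definite and trace-class, $\mathrm{Im}(K(u)^{1/2})=\mathrm{Im}(\Co^{1/2})$, and $A(u)-\Id$ is Hilbert-Schmidt, where:
\begin{equation*}
A(u):=B(u)B(u)^{\top}\ ,\quad B(u):=\Co^{-1/2}K(u)^{1/2}\ .
\end{equation*}
\end{asump}

\begin{asump}\label{as:3}
For $\mu_0$-a.e.\ $u$, the vector $(K(u)\Co^{-1}-\Id)u$ lies in $\mathrm{Im}(\Co^{1/2})$.
\end{asump}

We record some immediate consequences. The last is \cite[Corollary 3.4]{beskos17}, whose argument we repeat.

\begin{cor}\label{cor:basic}
For $\mu_0$-a.e.\ $u$ we have $K(u)=\Co^{1/2}A(u)\Co^{1/2}$, $A(u)\ge c(u)\,\Id$ for some $c(u)>0$, and $g(u)\in\mathrm{Im}(\Co^{1/2})$.
\end{cor}
\begin{proof}
By the equality of images, $B(u)$ is a closed bijection of $\Hi$, hence bounded with bounded inverse. This gives the first two claims. The prior is carried by $\Hi^\ell$ because $\sum_j j^{2\ell}\lambda_j^2<\infty$. For $u\in\Hi^\ell$ the derivative $D\Phi(u)$ is a linear combination of the $D\mathcal G_k(u)$, so $\Co^{1/2}D\Phi(u)\in\Hi^{\kappa-\ell}\subset\Hi$. Hence $K(u)D\Phi(u)=\Co^{1/2}A(u)\Co^{1/2}D\Phi(u)$ lies in $\mathrm{Im}(\Co^{1/2})$. Assumption \ref{as:3} covers the other term of \eqref{eq:g}.
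\end{proof}

On a Borel $\mu_0$-null set containing all exceptional $u$ we put $K=\Co$, $g=0$ and $\Phi=0$, so that these properties hold everywhere. Theorem \ref{th:main}(i) will show that trajectories almost surely avoid this set.

For $z=(u,v)\in\Hi\times\Hi$, define the half kick, the rotation and the leapfrog step:
\begin{gather*}
\Xi(u,v)=\big(u,\,v+\tfrac\eps2\,g(u)\big)\ ,\quad
R(u,v)=(u\cos\eps+v\sin\eps,\ v\cos\eps-u\sin\eps)\ ,\\
\Psi=\Xi\circ R\circ\Xi\ .
\end{gather*}
Each is a measurable bijection with measurable inverse. Fix a number of steps $I\ge1$ and write $z_i=(u_i,v_i)=\Psi^i(z_0)$.

\begin{alg}[One transition of $\infty$-mHMC \cite{beskos17}]\label{alg:mHMC}
\leavevmode
\begin{enumerate}
\item From the state $u_0$, draw $v_0\sim\No(0,K(u_0))$ and compute $z_I=\Psi^I(z_0)$.
\item Move to $u_I$ with probability $a(z_0)=1\wedge e^{-\Delta H(z_0)}$, where $\Delta H$ is given in \eqref{eq:DH} below. Otherwise remain at $u_0$.
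\end{enumerate}
\end{alg}

The relevant probability measures on phase space are:
\begin{equation*}
S_0:=\mu_0\otimes\mu_0\ ,\quad
S(du,dv):=\mu(du)\,\No(0,K(u))(dv)\ ,\quad
S^{(i)}:=S\circ\Psi^{-i}\ .
\end{equation*}
Thus $S^{(i)}$ is the law of $z_i$ when $z_0\sim S$.

\section{Well-Posedness of $\infty$-mHMC}
\label{sec:main}

The energy associated with $S$ in \cite{beskos17} is:
\begin{equation*}
H(u,v)=\Phi(u)+\tfrac12\langle u,\Co^{-1}u\rangle+\tfrac12\langle v,K(u)^{-1}v\rangle-\log|\Co^{1/2}K(u)^{-1/2}|\ .
\end{equation*}
This expression is formal, since $\langle u,\Co^{-1}u\rangle=\infty$ almost surely. As in \cite[Remark 3.6]{beskos17}, we interpret such expressions by projecting onto the first $n$ basis vectors. For $w\in\Hi$ let $[w]_n:=(\langle w,\phi_j\rangle/\lambda_j)_{j\le n}\in\mathbb R^n$. For an operator $A$ let $A_n$ be its leading $n\times n$ block in the basis $\{\phi_j\}$. The projected energies of $S_0$ and $S$ are:
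\begin{align*}
E_n(u,v)&:=\tfrac12\,|[u]_n|^2+\tfrac12\,|[v]_n|^2\ ,\\
H_n(u,v)&:=\Phi(u)+\tfrac12\,|[u]_n|^2+\tfrac12\big\langle [v]_n,A_n(u)^{-1}[v]_n\big\rangle+\tfrac12\log\det A_n(u)\ .
\end{align*}
Only the energies are projected. The dynamics are always those of the full map $\Psi$.

\subsection{Shifted Reference Measures}

The leapfrog step does not in general preserve $S_0$ or $E_n$. We therefore absorb the two half kicks into the reference measures and their energies, by setting:
\begin{equation*}
S_\pm(du,dv):=\mu_0(du)\,\No\big(\pm\tfrac\eps2\,g(u),\Co\big)(dv)\ ,\quad
E_n^{\pm}:=E_n\circ\Xi^{\mp1}\ .
\end{equation*}
Equivalently, $S_\pm$ is the law of $\Xi^{\pm1}(z)$ for $z\sim S_0$. The measure $S_+$ is called $\tilde S_0$ in \cite{beskos17}. The next result takes the place of volume preservation.

\begin{thm}\label{th:transport}
We have $S_-\circ\Psi^{-1}=S_+$, and $E_n^+\circ\Psi=E_n^-$ for every $n$.
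\end{thm}
\begin{proof}
The map $R$ rotates each pair $(\langle u,\phi_j\rangle,\langle v,\phi_j\rangle)/\lambda_j$. Under $S_0$ these pairs are independent standard Gaussian vectors, so $R$ preserves $S_0$ as well as $E_n$. If $z\sim S_0$, then $\Psi(\Xi^{-1}z)=\Xi(Rz)\sim S_+$. Likewise $E_n\circ\Xi^{-1}\circ\Psi=E_n\circ R\circ\Xi=E_n\circ\Xi$.
\end{proof}

\subsection{Gaussian Densities}

It remains to compare $S$ and $S_\pm$ with $S_0$. One classical statement covers all three, and we prove it by the method of \cite{hajek58a,hajek58b}. We use the martingale convergence theorem \cite[Chapter 14]{williams91}: a uniformly integrable martingale $(r_n,\mathcal F_n)$ converges a.s.\ to an integrable $r$, and $r_n=\mathbb E[\,r\,|\,\mathcal F_n]$.

\begin{thm}\label{th:gauss}
Let $\nu=\No(b,\Co^{1/2}A\,\Co^{1/2})$, where $b\in\mathrm{Im}(\Co^{1/2})$, $A$ is self-adjoint, $A\ge c\,\Id$ with $c>0$, and $A-\Id$ is Hilbert-Schmidt. Define $r_n$ by:
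\begin{equation*}
\log r_n(v)=\tfrac12\,|[v]_n|^2-\tfrac12\big\langle[v-b]_n,A_n^{-1}[v-b]_n\big\rangle-\tfrac12\log\det A_n\ .
\end{equation*}
Then $\nu\simeq\mu_0$, and $r_n\to d\nu/d\mu_0\in(0,\infty)$ almost surely.
\end{thm}
\begin{proof}
The vector $[v]_n$ has law $\No([b]_n,A_n)$ under $\nu$ and $\No(0,\Id)$ under $\mu_0$. So $r_n$ is the density of $\nu$ with respect to $\mu_0$ on $\mathcal F_n=\sigma([v]_n)$, and is a $\mu_0$-martingale. Put $\varphi(t)=(t-1)\log t\ge0$. Taking the mean of the quadratic function $\log r_n$ under both laws gives:
\begin{align*}
\int\varphi(r_n)\,d\mu_0&=\int\log r_n\,d\nu-\int\log r_n\,d\mu_0\\
&=\tfrac12\,\tr\big(A_n+A_n^{-1}-2\,\Id\big)+\tfrac12\big\langle[b]_n,(\Id+A_n^{-1})[b]_n\big\rangle\\
&\le\tfrac1{2c}\,\|A-\Id\|_{\mathrm{HS}}^2+\tfrac12\big(1+\tfrac1c\big)\,|\Co^{-1/2}b|^2\ .
\end{align*}
Here we used $A_n+A_n^{-1}-2\,\Id=(A_n-\Id)A_n^{-1}(A_n-\Id)$ and $A_n\ge c\,\Id$.

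Since $\varphi(t)/t\to\infty$ as $t\to\infty$, this bound makes $(r_n)$ uniformly integrable. Its limit $r$ satisfies $r\mu_0=\nu$ on $\bigcup_n\mathcal F_n$, hence on the Borel $\sigma$-algebra that this algebra generates. Since $\varphi(t)\to\infty$ as $t\to0$, the same bound and Fatou's lemma give $r>0$, $\mu_0$-a.s.
\end{proof}

The two formal expressions in the acceptance ratio of \cite{beskos17} are now defined as limits:
\begin{align*}
V(u,v)&=\Phi(u)+\tfrac12\langle v,(K(u)^{-1}-\Co^{-1})v\rangle-\log|\Co^{1/2}K(u)^{-1/2}|\\
&:=\lim_n\,(H_n-E_n)(u,v)\ ,\\
L(u,v)&=\langle\Co^{-1/2}g(u),\Co^{-1/2}v\rangle:=\lim_n\big\langle[g(u)]_n,[v]_n\big\rangle\ .
\end{align*}
Wherever $L$ exists, define $G_\pm$ by:
\begin{equation}\label{eq:G}
\log G_\pm(u,v):=\pm\tfrac\eps2\,L(u,v)-\tfrac{\eps^2}8\,|\Co^{-1/2}g(u)|^2=\lim_n\,(E_n-E_n^\pm)(u,v)\ .
\end{equation}
The second equality is the expansion of $\tfrac12|[v]_n|^2-\tfrac12|[v\mp\tfrac\eps2g(u)]_n|^2$.

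\begin{cor}\label{cor:dens}
The limits $V$ and $L$ exist and are finite $S_0$-a.s. The measures $S$, $S_+$ and $S_-$ are equivalent to $S_0$, with:
\begin{equation*}
\frac{dS}{dS_0}=\frac1Z\,e^{-V}\ ,\quad \frac{dS_\pm}{dS_0}=G_\pm\ .
\end{equation*}
\end{cor}
\begin{proof}
Fix $u$. By Assumption \ref{as:2} and Corollary \ref{cor:basic}, Theorem \ref{th:gauss} applies with $(b,A)=(0,A(u))$ and with $(b,A)=(\pm\tfrac\eps2g(u),\Id)$. In these cases $\log r_n$ equals $\Phi+E_n-H_n$ and $E_n-E_n^\pm$, respectively. These functions are jointly measurable in $(u,v)$, so Fubini's theorem completes the proof.
\end{proof}

\begin{rk}
The quadratic form and the determinant in $V$ must be kept together, because they can diverge separately when $A(u)-\Id$ is only Hilbert-Schmidt. For the split preconditioner of \cite{beskos17}, which alters only the first $D_0$ coordinates, the limit defining $V$ is attained at $n=D_0$.
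\end{rk}

\subsection{The Accept/Reject Rule}

We can now state \cite[Theorem 3.10]{beskos17}. Identities between densities are meant for $S$-a.e.\ $z_0$.

\begin{thm}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and write $G:=G_+=dS_+/dS_0$.
\begin{itemize}
\item[(i)] For $1\le i\le I$ we have $S^{(i)}\simeq S_0$, and:
\begin{equation*}
\frac{dS^{(i)}}{dS_0}(z_i)=\frac{dS^{(i-1)}}{dS_0}(z_{i-1})\cdot G(\Xi z_{i-1})\cdot G(z_i)\ .
\end{equation*}
\item[(ii)] The density after $I$ steps is:
\begin{equation*}
\frac{dS^{(I)}}{dS}(z_I)=\frac{(dS/dS_0)(z_0)}{(dS/dS_0)(z_I)}\,\prod_{i=1}^I G(\Xi z_{i-1})\,G(z_i)=e^{\Delta H(z_0)}\ ,
\end{equation*}
where the following quantity is almost surely defined and finite:
\begin{equation}\label{eq:DH}
\begin{aligned}
\Delta H(z_0):={}&V(z_I)-V(z_0)-\tfrac{\eps^2}8\big(\,|\Co^{-1/2}g(u_I)|^2-|\Co^{-1/2}g(u_0)|^2\,\big)\\
&+\tfrac\eps2\sum_{i=0}^{I-1}\big(\,L(z_i)+L(z_{i+1})\,\big)\ .
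\end{aligned}
\end{equation}
\item[(iii)] $\Delta H(z_0)$ is the change of energy $H(z_I)-H(z_0)$. Precisely, at every $z_0$ where \eqref{eq:DH} is defined:
\begin{equation*}
\Delta H(z_0)=\lim_n\big\{H_n(z_I)-H_n(z_0)\big\}\ .
\end{equation*}
\item[(iv)] The Markov chain of Algorithm \ref{alg:mHMC}, with $a:=0$ where $\Delta H$ is undefined, is reversible with respect to $\mu$. In particular it preserves $\mu$.
\end{itemize}
\end{thm}
\begin{proof}
The proof is given in \ref{app:proof}.
\end{proof}

\begin{rk}
If $\Hi$ has finite dimension $N$, then $H_N=H$ and (iii) is the literal identity $\Delta H(z_0)=H(z_I)-H(z_0)$ for all $z_0$. In infinite dimensions the limit is taken along the actual trajectory, so no continuity of $g$ or $K$ is needed.
\end{rk}

\begin{rk}
The proof uses nothing about $g$ except that it is measurable with values in $\mathrm{Im}(\Co^{1/2})$, and the angle of $R$ may differ from $\eps$. Moreover, parts (i) and (ii) hold for any probability measure $S$ with a positive density $Z^{-1}e^{-V}$ with respect to $S_0$. Part (iv) then holds with $V(u_I,-v_I)$ in place of $V(u_I,v_I)$ in the acceptance probability, since the numerator $dS$ in the middle of \eqref{eq:T} becomes $d(S\circ M^{-1})$. The same argument thus covers the surrogate-trajectory method of \cite{glatt23} on Hilbert space.
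\end{rk}

\section{Conclusion and Discussion}
\label{sec:conclusion}

We have derived the well-posedness of $\infty$-mHMC from one exact transport identity and one entropy bound. The proofs in \cite{beskos13,beskos17,glatt23} refer each intermediate law to $S_0$, and so pick up a correction at every half kick. Relative to $S_-$ before a step and $S_+$ after it, the density does not change at all. The energies satisfy the same identity, which explains why the product of Gaussian factors in (ii) equals the exponential of a change of energy.

Some Gaussian input is unavoidable. The formula for $G$ is the Cameron-Martin formula, and $S\simeq S_0$ is the sufficiency half of the Feldman-H\'ajek criterion, so the theorem itself contains both. Theorem \ref{th:gauss} proves them together, without the dichotomy or any singularity statement. It also supplies the limits that give a meaning to $V$, to $L$ and to part (iii).

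Theorem \ref{th:transport} relies on the force depending on the position alone. The fully Riemannian dynamics proposed as future work in \cite{beskos17} have velocity-dependent forces, and the present argument does not cover them.

\newpage
\begin{center}
{\Large\bf Appendix: Proofs}
\end{center}
\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:proof}

We use the change of variables formula in the following form. If $F$ is a measurable bijection with measurable inverse, then $P\simeq Q$ if and only if $P\circ F^{-1}\simeq Q\circ F^{-1}$, and in that case:
\begin{equation}\label{eq:cov}
\frac{d(P\circ F^{-1})}{d(Q\circ F^{-1})}(Fz)=\frac{dP}{dQ}(z)\quad\text{for $Q$-a.e.\ }z\ .
\end{equation}

\begin{proof}
\leavevmode
\begin{itemize}
\item[(i)]
By Corollary \ref{cor:dens}, the measures $S^{(0)}=S$, $S_-$ and $S_+$ are equivalent to $S_0$. Suppose that $S^{(i-1)}\simeq S_0$, and apply \eqref{eq:cov} with $F=\Psi$, $P=S^{(i-1)}$ and $Q=S_-$. Theorem \ref{th:transport} gives $S^{(i)}\simeq S_+\simeq S_0$ and:
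\begin{equation}\label{eq:key}
\frac{dS^{(i)}}{dS_+}(z_i)=\frac{dS^{(i-1)}}{dS_-}(z_{i-1})\ .
\end{equation}
Since $z_i\sim S^{(i)}$, the almost sure statements of Corollary \ref{cor:dens} hold at every point of almost every trajectory. Rewritten relative to $S_0$, equation \eqref{eq:key} is a recursion with factor:
\begin{equation*}
\gamma_i:=\frac{G_+(z_i)}{G_-(z_{i-1})}=G(\Xi z_{i-1})\,G(z_i)\ .
\end{equation*}
The last equality follows from \eqref{eq:G}, because $(E_n-E_n^+)\circ\Xi=E_n^--E_n$.

\item[(ii)]
Iterating (i) and dividing by $(dS/dS_0)(z_I)$ gives the product formula. By Corollary \ref{cor:dens} its logarithm is:
\begin{equation}\label{eq:sum}
V(z_I)-V(z_0)+\sum_{i=1}^I\log\gamma_i\ .
\end{equation}
The first expression in \eqref{eq:G} gives:
\begin{equation*}
\log\gamma_i=\tfrac\eps2\big(L(z_{i-1})+L(z_i)\big)-\tfrac{\eps^2}8\big(|\Co^{-1/2}g(u_i)|^2-|\Co^{-1/2}g(u_{i-1})|^2\big)\ .
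\end{equation*}
The squared norms telescope, so \eqref{eq:sum} equals $\Delta H(z_0)$.

\item[(iii)]
Use instead the second expression in \eqref{eq:G}. Since $E_n^+(z_i)=E_n^-(z_{i-1})$ by Theorem \ref{th:transport}, we get:
\begin{equation*}
\log\gamma_i=\lim_n\big\{E_n(z_i)-E_n(z_{i-1})\big\}\ .
\end{equation*}
This telescopes too. As $V=\lim_n(H_n-E_n)$, the quantity \eqref{eq:sum} equals $\lim_n\{H_n(z_I)-H_n(z_0)\}$.

\item[(iv)]
The flip $M(u,v)=(u,-v)$ preserves $S$, and satisfies $M\Xi M=\Xi^{-1}$ and $MRM=R^{-1}$. Hence $M\Psi M=\Psi^{-1}$, so $T:=M\circ\Psi^I$ is an involution with $\Psi^I\circ T=M$. Applying \eqref{eq:cov} with $F=\Psi^I$, $P=S\circ T^{-1}$ and $Q=S$, and then (ii), we obtain:
\begin{equation}\label{eq:T}
\frac{d(S\circ T^{-1})}{dS}(z_0)=\frac{dS}{dS^{(I)}}(z_I)=e^{-\Delta H(z_0)}\ .
\end{equation}
The accepted mass $a(z)\,S(dz)$ is therefore $S\wedge(S\circ T^{-1})$, the largest measure below both $S$ and $S\circ T^{-1}$. The bijection $T$ exchanges these two measures, so it preserves their minimum.

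Start the chain from $\mu$, and let $\mathcal P_u(u,v)=u$. The joint law of the current and next states is the sum of two parts. Accepted moves contribute the image of $aS$ under $z\mapsto(\mathcal P_uz,\mathcal P_uTz)$. This is symmetric, because replacing $z$ by $Tz$ preserves $aS$ and swaps the two entries. Rejected moves contribute a measure on the diagonal. The joint law is thus symmetric, and both of its marginals equal $\mu$.\qedhere
\end{itemize}
\end{proof}

\end{document}
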